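\documentclass[11pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}\,}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\I}{\mathbf{I}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[A multiplicative inequality for concentration functions]
{A short proof of the G\"otze--Zaitsev multiplicative inequality
for concentration functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $F$ be a distribution on the line having a mixture component with mean
zero and variance $\sigma^2\in(0,\infty)$, and let $H$ be any distribution.
G\"otze and Zaitsev estimated the concentration function of $H*F^{n*}$, at
arguments not smaller than a truncated moment ratio of that component, by
concentration functions at arguments up to $\sigma\sqrt n$. Their proof
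depends on non-uniform bounds in the Central Limit Theorem. We give a
self-contained elementary proof under the same assumptions, with $8$ in place
of their unspecified absolute constant. It is a variant of Stein's
concentration argument and uses neither normal approximation nor
characteristic functions.
\end{abstract}

\maketitle

\section{Introduction}

We begin by fixing notation. All distributions are Borel probability measures
on the real line. We write $\mathfrak F$ for the class of these measures,
$\mathcal L(\xi)$ for the law of a random variable $\xi$, and $\I\{A\}$ for
the indicator of an event $A$. Multiplication in $\mathfrak F$ means
convolution, so that $F^n$ is the $n$-fold convolution of $F$ and $F^0$ is the
unit mass at zero. The concentration function of $F\in\mathfrak F$ is
\[
 Q(F,b)=\sup_x F\bigl\{[x,x+b]\bigr\},\qquad b\ge0 .
\]

The study of $Q(F^n,b)$ goes back to L\'evy (1937) and was continued, among
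others, by Kolmogorov (1958), Rogozin (1961), Esseen (1968) and Kesten (1969).
For fixed $b$ and non-degenerate $F$ this quantity is $O(n^{-1/2})$.
Estimates describing faster decay were found by G\"otze and Zaitsev
(1998, 2000). We refer to these two papers as GZ (1998) and GZ (2000).

Our purpose is to give a simpler proof of the main result of GZ (2000),
Theorem~1 of that paper. It is stated below with one change: the unspecified
absolute constant has been replaced by $8$.

\begin{theorem}
Let $H,U,V\in\mathfrak F$ and $0<p<1$, and put
\begin{equation}\label{mix}
 F=(1-p)\,U+p\,V .
\end{equation}
Let $0\le r<s\le n$ be integers, and let $\mu$ be a binomial random variable
with parameters $n$ and $p$. Assume that a random variable $X$ with law $U$
and a number $b$ satisfy
\begin{gather}
 \E X=0,\qquad 0<\sigma^2=\E X^2<\infty,\label{mom}\\
 b\ge\varkappa_n/\sigma^2,\qquad
 \varkappa_n=\E X^2\min\bigl\{|X|,\sigma\sqrt n\bigr\}.\label{b}
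\end{gather}
Write
\[
 R=\min\Bigl\{1,\ \frac{8b}{\sigma\sqrt{n-r}}\,
 Q\bigl(H,\sigma\sqrt n\bigr)\Bigr\}\,\P\{\mu<r\}.
\]
Then
\begin{equation}\label{first}
\begin{split}
 Q(HF^n,b)\le{}&\E\frac{8b}{\sigma\sqrt{n-\mu}}\,
 Q\bigl(HV^\mu,\sigma\sqrt{n-\mu}\bigr)\,\I\{r\le\mu<s\}\\
 &+\E Q\bigl(HU^{n-\mu}V^\mu,b\bigr)\,\I\{\mu\ge s\}+R
\end{split}
\end{equation}
and
\begin{equation}\label{second}
 Q(HF^n,b)\le\frac{8b}{\sigma\sqrt{n(1-p)}}\,
 Q\bigl(HV^r,\sigma\sqrt n\bigr)+R .
\end{equation}
\end{theorem}

Nothing is assumed about $H$ and $V$. The term $R$ vanishes for $r=0$, and
\eqref{second} then becomes Corollary~1 of GZ (2000) with a numerical constant.

\begin{corollary}
If $n\ge1$, $0<p<1$ and \eqref{mix}--\eqref{b} hold, then, for every
$H\in\mathfrak F$,
\[
 Q(HF^n,b)\le\frac{8b}{\sigma\sqrt{n(1-p)}}\,Q\bigl(H,\sigma\sqrt n\bigr).
\]
\end{corollary}

The difficulty of Theorem~1 lies in showing that, under \eqref{mom} and
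\eqref{b},
\begin{equation}\label{gz}
 Q(GU^n,b)\le\frac{c\,b}{\sigma\sqrt n}\,Q\bigl(G,\sigma\sqrt n\bigr)
 \qquad\text{for all }G\in\mathfrak F,
\end{equation}
with an absolute constant $c$. In GZ (2000) this inequality is quoted from
GZ (1998, Lemma~3). According to the account of the method in GZ (2000), on
which we rely here, it rests on non-uniform estimates in the Central Limit
Theorem. We know of no other published proof of Theorem~1. Lemma~1 below
contains \eqref{gz} with $c=8$, and we prove it directly by estimating one
expectation from above and from below. The tools needed are Fubini's theorem
and the Cauchy--Schwarz inequality. The lemma also allows the exponent of $U$
to be zero. This removes the separate treatment of the event $\{\mu=n\}$ in
GZ (2000, (2.10)--(2.13)).

The method comes from Stein's proof of a concentration inequality for sums of
i.i.d.\ variables, published in Ho and Chen (1978) and reproduced in Barbour
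and Chen (2014, Section~6). For a centered sum $S$, Stein considers
$\E Sf(S)$, where $f$ is a bounded, non-decreasing, piecewise linear function.
The test function, the use of one extra summand and the lower estimate
\eqref{lower} are taken from his argument. Bounds of the type \eqref{trunc}
appear in the work of Chen and Shao (2001; 2007, Remarks 2.1 and 2.2). The
binomial decomposition and the estimate \eqref{binom} are as in GZ (2000).

The step added here is the upper estimate \eqref{upper}. Stein bounds $f$ by
its supremum norm, which gives \eqref{gz} without the factor
$Q(G,\sigma\sqrt n)$. We replace $f(S)$ by the increment $f(Z+S)-f(Z)$, where
$Z$ is independent of $S$ and has law $G$, and we average over $Z$ first. This
produces the missing factor.

\section{Proofs}

\begin{lemma}
Let $n\ge1$, and let $U=\mathcal L(X)$ and $b$ satisfy \eqref{mom} and
\eqref{b}. Then, for every $G\in\mathfrak F$, every integer $0\le m\le n$ and
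every $0<\gamma\le\sigma\sqrt n$,
\begin{equation}\label{key}
 Q(GU^m,b)\le 4b\,\Bigl(\frac1{\sigma\sqrt{m+1}}+\frac1\gamma\Bigr)\,
 Q(G,\gamma).
\end{equation}
\end{lemma}

Two elementary inequalities will be used. For $G,W\in\mathfrak F$,
$\lambda\ge0$ and $\gamma>0$,
\begin{equation}\label{elem}
 Q(GW,\lambda)\le Q(G,\lambda)\le(1+\lambda/\gamma)\,Q(G,\gamma).
\end{equation}
The first holds because $GW$ is a mixture of translates of $G$. The second
holds because a closed interval of length $\lambda$ can be covered by at most
$1+\lambda/\gamma$ closed intervals of length $\gamma$.

\begin{proof}[Proof of Lemma 1]
Put $B=\sigma\sqrt{m+1}$, and note that $b>0$. If $4b>\sigma\sqrt n$, then
$B<8b$ and $\gamma<4b$. Hence $1<4b/B+2b/\gamma$, and \eqref{key} follows from
\eqref{elem} with $\lambda=b$.

Let now $4b\le\sigma\sqrt n$. Since $t-b\le t^2/(4b)$, we have, for $t\ge0$,
\[
 t-\min\{t,b\}\le\min\Bigl\{\frac{t^2}{4b},\,t\Bigr\}
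 \le\frac{t\min\{t,\sigma\sqrt n\}}{4b}.
\]
Multiply by $t$, put $t=|X|$ and take expectations. By \eqref{b},
\begin{equation}\label{trunc}
 \E|X|\min\{|X|,b\}\ge\sigma^2-\frac{\varkappa_n}{4b}\ge\frac34\,\sigma^2 .
\end{equation}

Take independent random variables $Z,X_0,\dots,X_m$ with $\mathcal L(Z)=G$ and
$\mathcal L(X_i)=U$. Fix a real $x$ and define
\[
 S=X_0+\dots+X_m,\qquad T=Z+S-X_0,\qquad
 f(y)=\int_{x-b}^{x+2b}\I\{t\le y\}\,dt .
\]
Then $\E S^2=B^2$, while $T$ has law $GU^m$ and is independent of $X_0$. The
function $f$ is bounded, so $\E Sf(Z)=\E X_0f(T)=0$ by independence and
\eqref{mom}. By symmetry in $X_0,\dots,X_m$ we also have
$\E Sf(Z+S)=(m+1)\,\E X_0f(T+X_0)$. Therefore
\begin{equation}\label{id}
 \Delta:=\E S\bigl(f(Z+S)-f(Z)\bigr)
 =(m+1)\,\E X_0\bigl(f(T+X_0)-f(T)\bigr).
\end{equation}

To estimate $\Delta$ from below, note that $f$ is non-decreasing and has slope
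one on $[x-b,x+2b]$. Thus, for all real $y$ and $u$,
\[
 u\bigl(f(y+u)-f(y)\bigr)\ge|u|\min\{|u|,b\}\,\I\{x\le y\le x+b\}.
\]
Insert this in the right-hand side of \eqref{id}. Independence and
\eqref{trunc} give
\begin{equation}\label{lower}
 \Delta\ge\tfrac34\,B^2\,\P\{x\le T\le x+b\}.
\end{equation}

To estimate $\Delta$ from above, note that $\I\{t\le Z+u\}$ and $\I\{t\le Z\}$
can differ only when $Z$ lies in the closed interval with endpoints $t-u$ and
$t$. This event has probability at most $Q(G,|u|)$. Integrating over
$t\in[x-b,x+2b]$ and using \eqref{elem}, we get, for every real $u$,
\[
 \E\bigl|f(Z+u)-f(Z)\bigr|\le3b\,Q(G,|u|)
 \le3b\,\bigl(1+|u|/\gamma\bigr)\,Q(G,\gamma).
\]
Since $S$ is independent of $Z$ and $\E|S|\le B$, it follows that
\begin{equation}\label{upper}
 \Delta\le3b\,Q(G,\gamma)\,\E\bigl(|S|+S^2/\gamma\bigr)
 \le3b\,\bigl(B+B^2/\gamma\bigr)\,Q(G,\gamma).
\end{equation}
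Comparing \eqref{lower} with \eqref{upper} and taking the supremum over $x$,
we obtain \eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Put $q_k=Q(HU^{n-k}V^k,b)$. The binomial formula gives
$HF^n=\sum_{k=0}^n\P\{\mu=k\}\,HU^{n-k}V^k$, whence
\begin{equation}\label{cond}
 Q(HF^n,b)\le\E q_\mu .
\end{equation}

For $k<r$, use \eqref{elem} and then Lemma~1 with $G=H$, $m=n-r$ and
$\gamma=\sigma\sqrt n$:
\[
 q_k\le Q(HU^{n-r},b)\le\frac{8b}{\sigma\sqrt{n-r}}\,
 Q\bigl(H,\sigma\sqrt n\bigr).
\]
As $q_k\le1$ too, we have
\begin{equation}\label{rem}
 \E q_\mu\,\I\{\mu<r\}\le R .
\end{equation}

For $r\le k<s$, Lemma~1 with $G=HV^k$, $m=n-k\ge1$ and
$\gamma=\sigma\sqrt{n-k}$ yields
\[
 q_k\le\frac{8b}{\sigma\sqrt{n-k}}\,Q\bigl(HV^k,\sigma\sqrt{n-k}\bigr).
\]
Together with \eqref{cond} and \eqref{rem}, this proves \eqref{first}.

For $r\le k\le n$, use \eqref{elem} and then Lemma~1 with $G=HV^r$, $m=n-k$
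and $\gamma=\sigma\sqrt n$:
\begin{equation}\label{last}
 q_k\le Q(HV^rU^{n-k},b)\le\frac{4b}{\sigma}
 \Bigl(\frac1{\sqrt{n-k+1}}+\frac1{\sqrt n}\Bigr)\,
 Q\bigl(HV^r,\sigma\sqrt n\bigr).
\end{equation}
Since $\E t^{\,n-\mu}=(p+(1-p)\,t)^n$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{binom}
 \Bigl(\E\frac1{\sqrt{n-\mu+1}}\Bigr)^2\le\E\frac1{n-\mu+1}
 =\int_0^1\bigl(p+(1-p)\,t\bigr)^n\,dt\le\frac1{n(1-p)} .
\end{equation}
So, for $k=\mu$, each of the two terms in the large parentheses in
\eqref{last} has expectation at most $(n(1-p))^{-1/2}$. Now \eqref{second}
follows from \eqref{cond}--\eqref{last}.
\end{proof}

\section*{References}

\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Barbour, A. D., and Chen, L. H. Y., \emph{Stein's (magic) method},
arXiv:1411.1179 (2014).

Chen, L. H. Y., and Shao, Q.-M., \emph{A non-uniform Berry--Esseen bound via
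Stein's method}, Probab. Theory Related Fields \textbf{120} (2001), 236--254.

Chen, L. H. Y., and Shao, Q.-M., \emph{Normal approximation for nonlinear
statistics using a concentration inequality approach}, Bernoulli \textbf{13}
(2007), 581--599.

Esseen, C.-G., \emph{On the concentration function of a sum of independent
random variables}, Z. Wahrscheinlichkeitstheor. verw. Geb. \textbf{9} (1968),
290--308.

G\"otze, F., and Zaitsev, A. Yu., \emph{Estimates for the rapid decay of
concentration functions of $n$-fold convolutions}, J. Theoret. Probab.
\textbf{11} (1998), 715--731.

G\"otze, F., and Zaitsev, A. Yu., \emph{A multiplicative inequality for
concentration functions of $n$-fold convolutions}, In: High Dimensional
Probability II, Progr. Probab. \textbf{47}, Birkh\"auser, Boston, 2000,
pp.~39--47; arXiv:1402.6966.

Ho, S.-T., and Chen, L. H. Y., \emph{An $L_p$ bound for the remainder in a
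combinatorial central limit theorem}, Ann. Probab. \textbf{6} (1978), 231--249.

Kesten, H., \emph{A sharper form of the Doeblin--L\'evy--Kolmogorov--Rogozin
inequality for concentration functions}, Math. Scand. \textbf{25} (1969),
133--144.

Kolmogorov, A., \emph{Sur les propri\'et\'es des fonctions de concentrations de
M. P. L\'evy}, Ann. Inst. H. Poincar\'e \textbf{16} (1958), 27--34.

L\'evy, P., \emph{Th\'eorie de l'addition des variables al\'eatoires},
Gauthier-Villars, Paris, 1937.

Rogozin, B. A., \emph{An estimate for concentration functions}, Theory Probab.
Appl. \textbf{6} (1961), 94--97.

\endgroup

\end{document}
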